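# Learning Heuristic Functions for Stochastic Domains Through Randomized Probes

Claude

*Autonomous unpublished manuscript*

## Abstract

Search can make up for an inaccurate heuristic function, yet standard guarantees for learned heuristics in stochastic domains depend on their accuracy before search. We give guarantees that depend on accuracy after search. Consider a Markov decision process with horizon $H$ and bounded rewards, features and weights. Suppose that some unknown consistent linear heuristic lets a search of size $N$ bound the optimal value of every state from above to within $\epsilon$. From polynomially many optimal plans, requested at states of its choice, our method learns a heuristic whose policy has expected loss at most $H\epsilon+\delta$. When transitions are listed explicitly and $N$ counts expanded states, as in LAO\*, the method takes polynomial time. Our main result replaces the lists by a simulator and lets $N$ count only the nodes that occur, on average, in one sampled scenario. The method then competes, in quasi-polynomial time, with searches that may be exponentially large. The plans are unnecessary when one can project onto the set of consistent weights. Plans from the initial state alone are insufficient in general.

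## Introduction

A heuristic function is useful when a small search guided by it leads to a good decision. Petrik and Zilberstein (2008) proposed to learn such functions from solved instances by approximate linear programming (ALP). They bounded the error of the learned function and treated it as an indicator of search effort. They also suggested two uses in stochastic domains: guiding LAO\* (Hansen and Zilberstein 2001), and guiding searches in sampled deterministic scenarios. Neither use came with a guarantee on both the effort and the resulting decisions.

Two obstacles stand in the way. First, the usual theory requires the features to approximate the optimal value function. This is true of ALP (de Farias and Van Roy 2003), of planning with core states (Shariff and Szepesvári 2020), and of learning from a few expert queries (Amortila et al. 2022). Search matters most when this requirement fails. Second, a stochastic search branches on outcomes, so it can be exponentially large even when there are few decisions to consider. A sampled scenario avoids this branching, but solving it exploits knowledge of the future, and the resulting error need not vanish with more samples (Mercier and Van Hentenryck 2007).

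We address both obstacles for problems with horizon $H$, at most $A$ actions per state, and bounded rewards and features. We assume that some *consistent* linear heuristic, with weights of norm at most $B$, has the following property: from every state, some search of size at most $N$ lowers its estimate to within $\epsilon$ of the optimal value. The heuristic itself may be very inaccurate. The learner knows the bounds $N$ and $B$, but neither the weights nor the searches. It requests $O(H^4B^2/\delta^2)$ optimal plans from states that it chooses, and obtains a policy with expected loss at most $H\epsilon+\delta$. The computation depends on how size is measured.

1. If size is the number of expanded states and each action has at most $b$ listed outcomes, learning takes polynomial time. Each decision expands $O(N\cdot AbH(B+H)/\delta)$ states (Theorem 1).
2. If size is the expected number of nodes of the search *in one sampled scenario*, a simulator can replace the lists. Learning and acting take $M^{O(\log M)}$ simulator calls, where $M=2NHAB/\delta$ (Theorem 2).

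The numbers of plans, expansions and simulator calls do not depend on the number of states or features. Theorem 2 is the main result. It competes with a search that may be too large to carry out, and that is hidden in scenarios with up to $A^H$ paths. To our knowledge it is new even when the heuristic is given.

Several lines of work are close. For deterministic search, Sakaue and Oki (2022) and Futuhi and Sturtevant (2025) bound sample complexity, but not the computation needed to find a competitive heuristic. Xu, Fern, and Yoon (2009) train linear functions on the mistakes of beam search. Li et al. (2026) study the choice of the ALP objective. In stochastic planning, sparse sampling (Kearns, Mansour, and Ng 2002) is exponential in the horizon, and TrailBlazer (Grill, Valko, and Munos 2016) depends on the quantity of near-optimal nodes. Our assumption allows any number of near-optimal nodes wherever the heuristic is already tight.

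We also borrow techniques. Requesting plans at the learner's own states follows Ross, Gordon, and Bagnell (2011). Repeatedly adding an expected hindsight minimum to a bound comes from optimal stopping (Chen and Glasserman 2007; Chen and Goldberg 2018). We apply that step along the greedy path, with the second-best action as the stopping option, in the spirit of limited discrepancy search (Harvey and Ginsberg 1995). The new fact is that logarithmically many repetitions match every search that is small in a typical scenario. The logarithm has the same origin as in the rank argument of Ehrenfeucht and Haussler (1989).

After fixing the model, we reduce learning to the construction of one random trajectory, called a probe. We then construct probes for each measure of size. We end with an example showing why the learner must be allowed to choose where plans start.

## Formal Framework

We maximize reward, so an admissible heuristic is an upper bound.

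**Definition 1.** A *problem* has a countable set of states, an initial state $\sigma$, and terminal states. Every other state has between $1$ and $A$ actions. Action $a$ in state $s$ yields reward $r(s,a)\in[-1,1]$ and a successor drawn from $P(\cdot\mid s,a)$. Every trajectory terminates within $H$ steps.

We write $Pf(s,a)$ for the expectation of $f$ at the successor. The value of a policy $\pi$ is $v^\pi$, the optimal value is $v^*$, and $q^*=r+Pv^*$. A *simulator* returns the reward and a sampled successor of any generated state and action. An *explicit model* lists all successors, at most $b$, with their probabilities. An *optimal plan* from $s$ is one fresh random trajectory of an optimal policy. Arithmetic operations and uniform random draws have unit cost.

Each state has features $\phi(s)\in\mathbb R^d$ with $\|\phi(s)\|_2\le1$, and $\phi=0$ at terminal states. The heuristics are $h_w=w\cdot\phi$ with $\|w\|_2\le B$, where $B\ge1$. The *slack* of an action is
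$$x_w(s,a)=h_w(s)-r(s,a)-Ph_w(s,a),$$
so $|x_w|\le3B$. The heuristic is *consistent* if $x_w\ge0$ everywhere. These are the ALP constraints.

Run any policy from $s$ and stop, without looking ahead, at a state $z$. Telescoping gives
$$\mathbb E\sum x_w=h_w(s)-\mathbb E\Big[\sum r+h_w(z)\Big].\tag{1}$$
In particular, an optimal plan has expected slack $h_w(s)-v^*(s)$, and a consistent heuristic is admissible.

We describe a search by the paths that it expands.

**Definition 2.** An *envelope* at $s$ is a prefix-closed, possibly empty, set $\mathcal E$ of paths $\xi=(s_0=s,a_0,\dots,s_t)$ that end in nonterminal states. A trajectory *exits* at its first prefix outside $\mathcal E$. The envelope is *$\epsilon$-tight* for $h$ if every policy, stopped at its exit state $z$, satisfies
$$\mathbb E\Big[\sum r+h(z)\Big]\le v^*(s)+\epsilon .$$
Its *explicit size* is the number of distinct states at which its paths end. Its *scenario size* is
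$$\sum_{\xi\in\mathcal E}\mu(\xi),\qquad \mu(\xi)=\prod_{i<t}P(s_{i+1}\mid s_i,a_i).$$

Tightness says that backing up $h$ through the envelope gives an accurate upper bound. For example, the paths within the states expanded by a completed run of LAO\* form a $0$-tight envelope. A tight envelope need not contain a solution, and the empty envelope is tight wherever $h$ is accurate.

A *scenario* samples one outcome for each action at each node of the search tree. The scenario size is the expected number of paths of $\mathcal E$ that occur in a scenario.

**Definition 3.** A heuristic is *$(N,\epsilon)$-searchable*, in the explicit or the scenario sense, if it is consistent and every nonterminal state has an $\epsilon$-tight envelope whose size in that sense is at most $N$. We take $N\ge1$ and $\epsilon\ge0$.

The scenario size can be exponentially smaller than the explicit size. Suppose that the state records $H-1$ fair coin flips, and the last step pays $1$ for half of the records and $-1$ for the rest. Let $h=1$ at nonterminal states. The envelope of all paths is $0$-tight and has scenario size $H$. Expanding one complete record lowers the bound at $\sigma$ by at most $2^{2-H}$, so every $\frac12$-tight envelope has explicit size at least $2^{H-3}$.

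Max-norm error bounds give one source of envelopes. Let $h$ be consistent with $h-v^*\le\Delta$, and take the paths with total slack at most $\beta$. A policy that minimizes expected slack until exit collects at most $\Delta$ in expectation. It therefore exits at a nonterminal state with probability at most $\Delta/\beta$, and finishing optimally adds at most $\Delta$. By Eq. (1), this envelope is $(\Delta^2/\beta)$-tight. Its scenario size is the effort of a cost-bounded tree search in a sampled deterministic problem. Definition 3 also admits any other envelope.

## Learning from Probes

In this section we reduce learning to a problem about costs. For a cost function $c(s,a)\ge0$, let $D_c(s)$ be the minimal expected total cost until termination.

**Definition 4.** A *probe* from $s$ is a randomized procedure that takes actions from $s$ and stops, possibly before termination. Its choices depend only on its past and on private randomness, which includes separate simulations. It is an *$(N,\kappa)$-probe for $c$* if:

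- **(P1)** its expected cost is at most $D_c(s)+\kappa$; and
- **(P2)** for every fixed envelope $\mathcal E$ at $s$ of size at most $N$, its final path belongs to $\mathcal E$ with probability at most $\kappa$.

Its *first action* $\hat a$ is a fixed default action if it stops without acting.

Stopping at once satisfies (P1), and running to termination satisfies (P2). A probe must satisfy both. Condition (P2) does not mention $c$, so it lets us compare with a heuristic that we do not know.

Let $R=B+H$. Let $N'=1+AbN$ in the explicit sense and $N'=1+AN$ in the scenario sense.

**Lemma 1.** *Let $h=h_{w^*}$ be $(N,\epsilon)$-searchable. If a probe from a nonterminal state $s$ satisfies (P2) for size $N'$, then*
$$\mathbb E\sum_{\rm probe}x_{w^*}\ \ge\ h(s)-\mathbb E\,q^*(s,\hat a)-\epsilon-R\kappa .$$

*Proof.* Form an envelope $\mathcal E$ at $s$ by expanding $s$ and attaching a tight envelope at each nonterminal successor. Its size is at most $N'$.

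Extend the probe after it stops: take $\hat a$ if no action has been taken, and then act optimally. By Eq. (1), the conditional expected slack of the extension is at most $R$. Let $S$ be the slack of the extended run until it exits $\mathcal E$. Given a first transition to $s'$, tightness and Eq. (1) show that the rest of $S$ has expectation at least $h(s')-v^*(s')-\epsilon$. Hence
$$\mathbb E S\ge\mathbb E\big[x_{w^*}(s,\hat a)+P(h-v^*)(s,\hat a)\big]-\epsilon=h(s)-\mathbb E\,q^*(s,\hat a)-\epsilon .$$

Slacks are nonnegative. If the final path of the probe is outside $\mathcal E$, then $S$ is at most the slack of the probe. Otherwise $S$ is at most that slack plus the slack of the extension. The second case has probability at most $\kappa$, so $\mathbb ES\le\mathbb E\sum_{\rm probe}x_{w^*}+R\kappa$. □

For any weights $w$, let $c_w=\max(x_w,0)$. The *probe policy* $\pi_w$ simulates a fresh $(N',\kappa)$-probe for $c_w$ from the current state and executes its first action.

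Given $0<\delta\le1$, set
$$\kappa=\frac{\delta}{2H(R+2)},\qquad T=\left\lceil\frac{64H^4B^2}{\delta^2}\right\rceil .\tag{2}$$
For an observed transition $(s,a,s')$, let $y_w=h_w(s)-r(s,a)-h_w(s')$. This is affine in $w$ and has conditional mean $x_w(s,a)$.

The learner starts with $w_1=0$ and repeats the following for $i=1,\dots,T$.

1. Draw $t$ uniformly from $\{0,\dots,H-1\}$. Simulate $\pi_{w_i}$ from $\sigma$ for $t$ steps, reaching $s$. If the run has terminated, set $L_i=0$ and go to step 4.
2. Request an optimal plan from $s$. For each of its steps, estimate $x_{w_i}$ from $\lceil(3BH/\kappa)^2\rceil$ fresh transitions. *Mark* the step if the estimate is positive.
3. Simulate a probe for $c_{w_i}$ from $s$, and set
$$L_i(w)=\sum_{\text{marked steps}}y_w-\sum_{\text{probe steps}}y_w .$$
4. Let $w_{i+1}$ be the projection of $w_i-\frac{B}{4H\sqrt T}\nabla L_i$ onto the ball of radius $B$.

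The output $\hat w$ is a uniformly random one of $w_1,\dots,w_T$.

**Proposition 1.** *Assume that some $h_{w^*}$ with $\|w^*\|_2\le B$ is $(N,\epsilon)$-searchable, and that $(N',\kappa)$-probes in the same sense are available for every $c_w$. Then*
$$\mathbb E\big[v^*(\sigma)-v^{\pi_{\hat w}}(\sigma)\big]\le H\epsilon+\delta .$$

*Proof.* Condition on the earlier iterations and on a nonterminal $s$, and write $c=c_{w_i}$.

Each estimate in step 2 has mean absolute error at most $\kappa/H$. Replacing $c$ by $x_{w_i}$ on a marked step, and by $0$ on an unmarked step, loses at most the estimation error. Given the state and action, the mark is independent of the plan's next state. Therefore
$$\mathbb E\sum_{\rm marked}y_{w_i}\ge\mathbb E\sum_{\rm plan}c-\kappa\ge D_c(s)-\kappa .$$
Since $x_{w_i}\le c$, (P1) gives $\mathbb E\sum_{\rm probe}y_{w_i}\le D_c(s)+\kappa$. Thus $\mathbb E L_i(w_i)\ge-2\kappa$.

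At $w^*$ all slacks are nonnegative, so $\mathbb E\sum_{\rm marked}y_{w^*}\le h_{w^*}(s)-v^*(s)$. With Lemma 1, this gives
$$\mathbb E L_i(w^*)\le\mathbb E\,q^*(s,\hat a)-v^*(s)+\epsilon+R\kappa .$$
Combining the two bounds,
$$v^*(s)-\mathbb E\,q^*(s,\hat a)\le\mathbb E\big[L_i(w_i)-L_i(w^*)\big]+\epsilon+(R+2)\kappa .\tag{3}$$
This also holds after termination, with left side $0$.

The loss of any policy is the expected sum of $v^*(s_t)-q^*(s_t,a_t)$ along its trajectory. The action $\hat a$ has the distribution $\pi_{w_i}(\cdot\mid s)$. So the left side of Eq. (3), averaged over step 1, is $1/H$ times the loss of $\pi_{w_i}$.

Each $L_i$ is affine, and $\|\nabla L_i\|_2\le4H$. We use the argument of Zinkevich (2003). With step size $\eta=B/(4H\sqrt T)$,
$$\|w_{i+1}-w^*\|_2^2\le\|w_i-w^*\|_2^2-2\eta\big(L_i(w_i)-L_i(w^*)\big)+16H^2\eta^2 .$$
Summing gives $\sum_i(L_i(w_i)-L_i(w^*))\le4HB\sqrt T$. The expected loss is therefore at most
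$$H\epsilon+H(R+2)\kappa+4H^2B/\sqrt T\le H\epsilon+\delta .\qquad\square$$

The learned heuristic need not be admissible at every state. When the ALP constraints can be enforced exactly, admissibility is guaranteed and no plans are needed.

**Proposition 2.** *In Proposition 1, assume also that we can project onto a closed convex set $F\ni w^*$ of consistent weights of norm at most $B$. Then the same bound can be attained with $\hat w\in F$, using no plans and $T+1$ projections.*

*Proof.* Start at the projection of $0$, which is within distance $B$ of $w^*$. Omit step 2 and project onto $F$ in step 4. Use $L_i(w)=\sum_{\rm probe}r+h_w(z)$, where $z$ is the last state of the probe.

Now $c=x_{w_i}$ and $D_c=h_{w_i}-v^*$. Eq. (1) and (P1) give $\mathbb EL_i(w_i)\ge v^*(s)-\kappa$. Eq. (1) and Lemma 1 give $\mathbb EL_i(w^*)\le\mathbb E\,q^*(s,\hat a)+\epsilon+R\kappa$. Hence Eq. (3) holds, and the rest of the proof is unchanged. □

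The gradient in this variant is $\phi(z)$. The ALP objective, whose choice Petrik and Zilberstein regarded as somewhat arbitrary, is thus determined by the states at which probes stop.

## Probes for Explicit Models

With an explicit model, a probe is obtained by interrupting a search at a random iteration. The search is LAO\* with tips selected by simulation, as in real-time dynamic programming (Barto, Bradtke, and Singh 1995). The counting argument resembles that of R-max (Brafman and Tennenholtz 2002).

**Lemma 2.** *With an explicit model, an $(N',\kappa)$-probe for $c_w$ in the explicit sense can be run in polynomial time, expanding at most $\lceil N'/\kappa\rceil$ states.*

*Proof.* Let $n=\lceil N'/\kappa\rceil$ and $X_1=\{s\}$. For $k=1,\dots,n$, compute by dynamic programming a policy $\rho_k$ that minimizes the expected cost until leaving $X_k$. Simulate it from $s$ until it leaves, at a state $z_k$. Let $X_{k+1}=X_k\cup\{z_k\}$ if $z_k$ is nonterminal, and $X_{k+1}=X_k$ otherwise.

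The probe draws $k$ uniformly and runs $\rho_k$ afresh until it leaves $X_k$. Costs are nonnegative, so its expected cost is at most $D_{c_w}(s)$. Its last state is distributed as $z_k$. The nonterminal states among $z_1,\dots,z_n$ are distinct, so at most $N'$ of them are end states of paths in a given envelope. This proves (P2). □

Lemma 2 and Proposition 1 give our first theorem.

**Theorem 1.** *Consider a problem with an explicit model. Assume that some $h_{w^*}$ with $\|w^*\|_2\le B$ is $(N,\epsilon)$-searchable in the explicit sense. Using $O(H^4B^2/\delta^2)$ requested optimal plans, and time polynomial in $N,H,A,b,B,d,1/\delta$, the learner finds weights whose probe policy has expected loss at most $H\epsilon+\delta$. The policy expands $O(N\cdot AbH(B+H)/\delta)$ states per decision.*

In particular, if LAO\* with some consistent heuristic in the class solves every state within $N$ expansions, the theorem applies with $\epsilon=0$.

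## Probes for Sampled Scenarios

The preceding construction does not suffice for scenario size. In a noisy domain it can spend all of its expansions on different outcomes of the first action. To satisfy (P2), the probe must instead randomize among its own *actions*, and it must do so without raising its cost. We first build functions that anticipate how expensive the next opportunity to randomize will be.

Fix $c=c_w\in[0,3B]$ and $0<\kappa\le1$, and let
$$\Lambda=\frac{N'(3BH+1)}{\kappa^2},\qquad J=\left\lceil\log_{4/3}\frac{2\Lambda}{\kappa}\right\rceil,\qquad \zeta=\frac{\kappa}{6HJ}.$$

We define functions $f_0,\dots,f_J$ that vanish at terminal states, starting from $f_0=0$. Given $f_j$, the *reduced cost* is
$$c_j(s,a)=c(s,a)+Pf_j(s,a)-f_j(s),$$
and $c_j^+=\max(c_j,0)$. A *level-$j$ inspection* of $s$ uses fresh simulations to produce numbers $\hat c(a)\ge0$ with
$$\mathbb E\max_a\big|\hat c(a)-c_j^+(s,a)\big|\le\zeta .\tag{4}$$
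Let $a^1$ and $a^2$ be the actions with the smallest and second smallest estimates, with ties broken in a fixed order. If there is only one action, put $\hat c(a^2)=\infty$.

A *level-$j$ walk* inspects its state, takes $a^1$, and repeats until termination. Along the walk, define $Z_j=0$ at the terminal state and
$$Z_j(s)=\min\big\{\hat c(a^2),\ \hat c(a^1)+Z_j(s')\big\},\tag{5}$$
where $s'$ is the next state. Thus $Z_j$ is the least estimated cost, in hindsight, of following the walk until it either ends or is left by a second-best action. Finally, let
$$g_j(s)=\mathbb E\min\{\Lambda,Z_j(s)\},\qquad f_{j+1}=f_j+g_j .$$
The expectation includes the randomness of the inspections. One walk therefore gives an exactly unbiased sample of $g_j(s)$, and the same precision $\zeta$ can be used at every level.

**Lemma 3.** *Inspections satisfying Eq. (4) can be implemented at every level $j<J$ with $(2AHJ\Lambda/\zeta)^{O(j+1)}$ simulator calls.*

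*Proof.* We have $c_j=c+\sum_{i<j}(Pg_i-g_i)$. For each action, one transition and $2j$ walks of lower levels give an unbiased sample of the sum, with absolute value at most $J\Lambda$. The average of $\lceil(2AJ\Lambda/\zeta)^2\rceil$ samples has mean absolute error at most $\zeta/(2A)$. Since $3B\le\Lambda$, the positive part of an average of as many samples of $y_w$ estimates $c$ to the same accuracy.

Add the two estimates and take the positive part. Summing the errors over the actions gives Eq. (4). Each walk makes at most $H$ inspections, so each level multiplies the cost by a fixed polynomial in $2AHJ\Lambda/\zeta$. □

Although the walks ignore almost all of the search tree, the functions that they define are lower bounds on $D_c$, up to the estimation error.

**Lemma 4.** *For all $s$, $f_J(s)\le D_c(s)+HJ\zeta$.*

*Proof.* Fix an action $a$ at $s$ and condition on the inspection of $s$. If $a=a^1$, Eq. (5) bounds the expectation of $\min\{\Lambda,Z_j(s)\}$ by $\hat c(a)+Pg_j(s,a)$. If $a\ne a^1$, then $Z_j(s)\le\hat c(a^2)\le\hat c(a)$, and the same bound holds because $g_j\ge0$. Averaging over the inspection gives
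$$g_j(s)\le c_j^+(s,a)+\zeta+Pg_j(s,a).$$
Hence $c_{j+1}=c_j+Pg_j-g_j\ge\min(c_j,0)-\zeta$. Since $c_0\ge0$, induction gives $c_J\ge-J\zeta$. Along a policy that is optimal for $c$, the expected sum of $c_J$ is $D_c(s)-f_J(s)$, and there are at most $H$ steps. □

We can now define the probe. Let $\lambda_j=\Lambda(3/4)^j$. The probe maintains a weight $p$, initially $1$, and performs rounds $j=J-1,\dots,0$. Each round starts where the previous one ended.

In round $j$, it sets $G=\lambda_jp/2$ and draws a budget $\beta$ uniformly from $[0,G]$. It then repeatedly inspects its state at level $j$ and applies the first rule that fits:

1. If $\hat c(a^2)\le\beta$, take $a^1$ or $a^2$ according to a fair coin, halve $p$, and end the round.
2. If $\hat c(a^1)\le\beta$, take $a^1$ and subtract $\hat c(a^1)$ from $\beta$.
3. Otherwise end the round without acting. The round *fails*.

On reaching a terminal state, the probe sets $p=0$ and stops. Otherwise it stops after round $0$. Let $p_{\rm end}$ be the final weight.

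The next lemma is the central step. The increment $g_j$ pays for the chance that round $j$ fails, and the gain from halving $p$ pays for the budget.

**Lemma 5.** *The probe from $s$ satisfies*
$$\mathbb E\sum_{\rm probe}c+\Lambda\,\mathbb E\,p_{\rm end}\le D_c(s)+\kappa .$$

*Proof.* Condition on the start of round $j$, at a nonterminal state $u$ with weight $p$. Let the round end at $\tilde u$ with weight $\tilde p$, after $I_j$ inspections.

Until its last inspection, the round follows a level-$j$ walk from $u$ that is independent of the initial budget. By induction on Eq. (5), the round fails exactly when $Z_j(u)$ exceeds that budget. Since $G\le\Lambda$,
$$G\Pr[\text{fail}]=\mathbb E\min\{G,Z_j(u)\}\le g_j(u).$$
We have $\tilde p=p$ after a failure and $\tilde p\le p/2$ otherwise. Therefore
$$\lambda_j\,\mathbb E\,\tilde p\le G+G\Pr[\text{fail}]\le G+g_j(u).\tag{6}$$

The estimated reduced costs of the actions taken sum to at most the initial budget, whose mean is $G/2$. Each inspection uses fresh randomness, so telescoping and Eq. (4) give
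$$\mathbb E\Big[\sum_{\rm round}c+f_j(\tilde u)\Big]-f_j(u)=\mathbb E\sum_{\rm round}c_j\le G/2+\zeta\,\mathbb EI_j .\tag{7}$$
Add Eqs. (6) and (7), and use $3G/2=\lambda_{j+1}p$:
$$\mathbb E\Big[\sum_{\rm round}c+f_j(\tilde u)+\lambda_j\tilde p\Big]\le f_{j+1}(u)+\lambda_{j+1}p+\zeta\,\mathbb EI_j .$$
This inequality also holds for the empty rounds after termination, where every term is zero.

Chain these inequalities over all rounds. Each inspection is followed by an action or a failure, so $\sum_jI_j\le H+J$. Since $f_0=0$ and $\lambda_0=\Lambda$, Lemma 4 gives
$$\mathbb E\sum_{\rm probe}c+\Lambda\,\mathbb E\,p_{\rm end}\le f_J(s)+\lambda_J+(H+J)\zeta\le D_c(s)+\lambda_J+3HJ\zeta .$$
Both $\lambda_J$ and $3HJ\zeta$ are at most $\kappa/2$. □

It remains to show that a probe with small final weight is unlikely to stop inside any given small envelope.

**Lemma 6.** *The procedure is an $(N',\kappa)$-probe for $c$ in the scenario sense.*

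*Proof.* Lemma 5 gives (P1). Because $c\ge0$ and $D_c\le3BH$, it also gives
$$\mathbb E\,p_{\rm end}\le(3BH+1)/\Lambda=\kappa^2/N'.$$

Fix the random numbers $\omega$ used for budgets and inspections. The run is then determined by the fair coins and the probe's own transitions. The two actions offered to a coin are distinct, so each final path $\xi$ arises from at most one sequence of coins.

Suppose that $\xi$ ends in a nonterminal state. If it arises from $k$ coins, let $p(\xi)=2^{-k}$, which is its final weight. If it cannot be a final path, let $p(\xi)=0$. The probe ends with $\xi$ with conditional probability $p(\xi)\mu(\xi)$.

For an envelope $\mathcal E$ of scenario size at most $N'$, the Cauchy–Schwarz inequality gives
$$\sum_{\xi\in\mathcal E}p(\xi)\mu(\xi)\le\Big(\sum_{\xi\in\mathcal E}\mu(\xi)\Big)^{1/2}\Big(\sum_{\xi\in\mathcal E}p(\xi)^2\mu(\xi)\Big)^{1/2}\le\sqrt{N'\,\mathbb E[p_{\rm end}\mid\omega]}.$$
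Averaging over $\omega$ and applying Jensen's inequality bounds the probability of stopping in $\mathcal E$ by $\sqrt{N'\,\mathbb E\,p_{\rm end}}\le\kappa$. □

**Theorem 2.** *Consider a problem with a simulator. Assume that some $h_{w^*}$ with $\|w^*\|_2\le B$ is $(N,\epsilon)$-searchable in the scenario sense, and let $M=2NHAB/\delta$. Using $O(H^4B^2/\delta^2)$ requested optimal plans, the learner finds weights whose probe policy has expected loss at most $H\epsilon+\delta$. Learning, and each execution of the policy, take $M^{O(\log M)}$ simulator calls and $d\cdot M^{O(\log M)}$ operations.*

*Proof.* The loss and the number of plans follow from Proposition 1 and Lemma 6. With $\kappa$ as in Eq. (2), both $\Lambda$ and $1/\zeta$ are polynomial in $M$, and $J=O(\log M)$. A probe makes at most $H+J$ inspections, so it takes $M^{O(\log M)}$ calls by Lemma 3. Learning uses at most $TH$ probes and polynomially many other calls. An execution uses at most $H$ probes. The remaining work is polynomial in $M$ and linear in $d$ per call. □

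Under the projection assumption of Proposition 2, both theorems hold without plans and return a consistent heuristic, with the cost of the projections added. Taking $F=\{w^*\}$ gives a pure planning result. A given heuristic that is $(N,\epsilon)$-searchable in the scenario sense yields a policy with loss at most $H\epsilon+\delta$ in quasi-polynomial time, although the envelopes are unknown.

## Limits of Plans from the Initial State

Our learner chooses the states from which plans start. The following example shows that plans from $\sigma$ cannot replace these requests, even when the class contains $v^*$. Its last stage is the familiar hidden-leaf construction (Du et al. 2020).

**Proposition 3.** *For every $n$ there is a distribution over problems, with $A=b=2$, $H=3n+2$ and $B=\sqrt{n+2}$, in which $v^*=h_{w^*}$ and $v^*(\sigma)=1$. Each problem comes with an optimal policy such that the following holds. A learner that sees $K$ plans of that policy from $\sigma$, and makes $K$ model calls in total during learning and execution, has expected return at most $(3K+2)/2^n$.*

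*Proof.* The first $n$ steps record a random string $\chi$ of fair coin flips. The agent then makes $n$ binary choices and reaches a leaf with one action. For each $\chi$, one independently and uniformly chosen leaf pays $1$ and terminates. All other leaves lead to the root of a single second binary tree of depth $n$. The leaves of that tree terminate, and one uniformly chosen leaf pays $1$. There are no other rewards.

All states before the second tree have value $1$ and share one indicator feature. Each node of the second tree has its own indicator. The features do not depend on the paying leaves, and $v^*$ is the sum of $n+2$ of them.

Use the optimal policy that goes to the paying leaf of the first tree. Its plans reveal nothing about the second tree. The string met during execution occurs among the plans with probability at most $K/2^n$. Otherwise both relevant paying leaves are uniform given the plans. Each model call tests at most one leaf, and the execution tests at most one more in each tree. So each of the two leaves is found with probability at most $(K+1)/2^n$. □

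The example has exponentially many features, but only one is nonzero in any state. Empty envelopes are $0$-tight, and our bounds on plans and model calls do not depend on $d$. With requested plans, Theorem 1 therefore attains expected return at least $1-\delta$ using polynomially many of each.

## Conclusion

A linear heuristic for a finite-horizon stochastic domain need not be accurate in order to be learned and used. Given optimal plans on request, or projection onto consistent weights, it suffices that some consistent heuristic with bounded weights becomes accurate after a small search from every state. The overhead is polynomial when the search is measured as in LAO\*. It is quasi-polynomial when the search is charged only for its size in one sampled scenario.

These results are theoretical, and the nested construction of Theorem 2 is not practical as stated. We do not know whether its running time can be made polynomial. Our proofs also require the comparison heuristic to be consistent, and do not cover heuristics that are only admissible.
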